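# Sparse Plus Low Rank Matrix Decomposition: The Limits of Data-Independent Second-Order Cone Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas, Cory-Wright and Johnson bound the regularized Sparse Plus Low-Rank decomposition problem (SLR) by a semidefinite relaxation, and suggest second-order cone bounds as a cheaper substitute. We determine how large such a substitute must be when its constraints do not depend on the data. Let $k_0$ be the target rank and $\lambda$ the ridge parameter of the low-rank matrix. Consider $n\times n$ Gaussian data with fixed ridge parameters, growing rank $k_0=o(n)$ and sparsity $o(n^2)$. We prove that every such relaxation with at most $\exp(k_0/\mathrm{polylog}\,k_0)$ cones is asymptotically no stronger than deleting the rank constraint, although the semidefinite bound is asymptotically exact. Conversely, $\mathrm{poly}(n)\exp(\tilde O(k_0+k_0/\lambda))$ cones recover any fixed fraction below one of the semidefinite bound on every input. The lower bound follows from a geometric theorem with a sharp constant: a set with a small conic formulation that contains the rank-$k$ matrices of the Frobenius unit ball contains almost all of the sphere of radius $1-\epsilon$.

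**Keywords:** Rank; Matrix Decomposition; Second-Order Cone; Extended Formulations; Lower Bounds

## 1. Introduction

Given a data matrix $D\in\mathbb R^{n\times n}$, a rank $1\le k_0\le n$, a sparsity $k_1$ and parameters $\lambda,\mu>0$, the *Sparse Plus Low Rank* problem of Bertsimas et al. (2023) is

$$\min_{X,Y}\ \|D-X-Y\|_F^2+\lambda\|X\|_F^2+\mu\|Y\|_F^2\quad\text{s.t.}\quad \mathrm{Rank}(X)\le k_0,\ \|Y\|_0\le k_1. \tag{1}$$

They obtain lower bounds by relaxing $\mu\|Y\|_F^2$ through its perspective, and by replacing $\|X\|_F^2$ and the rank constraint with $\mathrm{tr}(\Theta)$ and

$$\begin{pmatrix}\Theta&X\\X^T&P\end{pmatrix}\succeq0,\qquad 0\preceq P\preceq \mathbb I,\qquad \mathrm{tr}(P)\le k_0. \tag{2}$$

Solving this relaxation at each node is the bottleneck of their branch-and-bound method. They therefore close by proposing to give up some tightness in return for a second-order cone (SOC) bound.

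In this work, we show how much must be given up. On Gaussian data, a data-independent SOC relaxation loses essentially everything that (2) contributes, unless its size is nearly exponential in $k_0$. This holds whatever auxiliary variables and valid inequalities it uses.

### 1.1 Contribution and Structure

We make three contributions, stated formally in Section 2.

- We prove that small conic formulations cannot separate rank-$k$ matrices from typical matrices of almost the same Frobenius norm. The main tool is a nearly positive linear operator, constructed in Sections 3 and 4.
- In Section 5, we deduce limits on data-independent relaxations of (1), both on Gaussian noise and on planted instances with Gaussian noise.
- In Section 6, we construct an SOC relaxation showing that the size threshold is correct, up to logarithmic factors in the exponent and a polynomial factor in $n$.

**Notation:** The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $c,C$ may change between occurrences. We write $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor, $\|\cdot\|_\sigma$ for the spectral norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We set $f_-=\max(-f,0)$ and, for positive $f$, $\mathrm{osc}(f)=\log(\sup f/\inf f)$. The $n\times n$ matrix $G$ has independent $N(0,1)$ entries. All functions are Borel, and $\epsilon\in(0,1/2]$.

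## 2. Literature Review and Main Results

In this section, we review earlier limits on conic formulations, define the relaxations we study, and state our results.

### 2.1 Literature Review

#### 2.1.1 Approximations of the Semidefinite Cone

Braun et al. (2012) exhibit a spectrahedron with no small polyhedral approximation. The closest works to ours are Fawzi (2021) and Song and Parrilo (2021). Fawzi proves that a polytope containing the unit-trace positive semidefinite matrices, with at most twice their Gaussian width, has extension complexity at least $\exp(cn^{1/3})$. Song and Parrilo extend this to semidefinite blocks of order $d$, with the bound $\exp(c\min\{n^{1/3},\sqrt{n/d}\})$.

These results concern convex hulls of rank-one matrices. A relaxation of (1) may be designed for one value of $k_0$, and need not come from an approximation of the semidefinite cone. Moreover, the rank-one matrices it contains say too little. With $k_0=1$ and $p\le n$, the construction of Section 6 gives an SOC set of size $\mathrm{poly}(n)p^{O(p)}$ that contains all rank-one unit matrices, yet extends only to distance $O(p^{-1/2})$ in a typical direction. We need distance $1-\epsilon$.

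#### 2.1.2 Other Lower Bounds

Strong size bounds are known for relaxations of constraint satisfaction problems, both linear (Kothari et al., 2017) and semidefinite (Kothari and Lin, 2026). For rank constraints, Cory-Wright and Pauphilet (2026, Proposition 3) show that one particular lifting of $X=UV^T$ is equivalent to deleting the constraint. To our knowledge, no such statement was known for all small SOC formulations.

Our geometric theorem resembles the central limit theorems of Chernozhukov et al. (2017) for polytopes with few facets. It is one-sided, but it allows projections.

### 2.2 Relaxations and Their Size

A convex set has *size* $(N,d)$ if it is the projection of a set defined by linear equations and $N$ linear matrix inequalities of order at most $d$. An SOC formulation with total cone dimension $N$ has size $(N,2)$. Throughout, we let

$$t=d\log(3Nd),\qquad r=\left\lceil t\,\big(\epsilon^{-1}\log 3t\big)^{C_0}\right\rceil \tag{3}$$

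for a sufficiently large constant $C_0$.

The data enter (1) only through $\|D\|_F^2-2\langle D,X+Y\rangle$. Accordingly, a *relaxation* is a convex set $\mathcal R$ that contains $(X+Y,\tau)$ whenever $(X,Y)$ is feasible and $\tau\ge\|X+Y\|_F^2+\lambda\|X\|_F^2+\mu\|Y\|_F^2$. Its bound is

$$v_{\mathcal R}(D)=\inf_{(M,\tau)\in\mathcal R}\ \|D\|_F^2-2\langle D,M\rangle+\tau .$$

We also consider relaxations that keep the loss as it is. A *separable relaxation* is a convex set $\mathcal R$ that contains $(X,\theta)$ whenever $\mathrm{Rank}(X)\le k_0$ and $\theta\ge\|X\|_F^2$. A *penalty* is a function $\omega$ with values in $[0,\infty]$ and $\omega(0)=0$. Together they give the bound

$$v_{\mathcal R,\omega}(D)=\inf_{(X,\theta)\in\mathcal R,\ Y}\ \|D-X-Y\|_F^2+\lambda\theta+\omega(Y).$$

We write $v_{\mathrm{sdp},\omega}$ when $\mathcal R$ is given by (2). The root relaxation of Bertsimas et al. (2023) uses the penalty

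$$\omega_0(Y)=\mu\min\Big\{\sum_{ij}Y_{ij}^2/Z_{ij}:\ 0\le Z_{ij}\le1,\ \sum_{ij}Z_{ij}\le k_1\Big\},$$

and branching on $Z$ changes only the penalty.

In both definitions, $\mathcal R$ may depend on $n,k_0,k_1,\lambda,\mu$ but not on $D$. In particular, we do not cover cuts computed from the singular vectors of the data.

### 2.3 Main Results

**Theorem 1** *Let $1\le k\le n$. Suppose that $\mathcal B\subseteq\mathbb R^{n\times n}$ has size $(N,d)$ and contains every $X$ with $\mathrm{Rank}(X)\le k$ and $\|X\|_F\le1$. Let $\Gamma=(1+\epsilon)\lceil r/k\rceil$. Then $G/(n\sqrt\Gamma)\in\mathcal B$ with probability at least $1-e^{-c\epsilon^2n}$.*

When $r\le k$ we have $\Gamma=1+\epsilon$. The Frobenius ball shows that the constant $1$ is optimal.

**Theorem 2** *Each of the following holds with probability at least $1-2e^{-c\epsilon^2n}$.*

*(a) Let $\mathcal R$ be a relaxation of size $(N,d)$ with $r\le\epsilon k_0$. Let $D=L+S+G$, where $L,S$ are fixed, $\mathrm{Rank}(L)\le k_0$ and $\|S\|_0\le k_1$. Then*

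$$v_{\mathcal R}(D)\le\frac{\lambda}{1+\lambda}\|D-S\|_F^2+\mu\|S\|_F^2+\epsilon\big(\|L\|_F^2+2n^2\big).$$

*(b) Let $\mathcal R$ be a separable relaxation of any size $(N,d)$, and let $\Gamma=(1+\epsilon)\lceil r/k_0\rceil$. Then, simultaneously for all penalties $\omega$,*

$$v_{\mathcal R,\omega}(G)\le(1+\epsilon)\frac{\lambda\Gamma}{1+\lambda\Gamma}\,n^2 .$$

The first two terms in (a) are the value of (1) with $Y=S$ and no rank constraint. The next result is a converse.

**Theorem 3** *Let $p=\min\{n,\lceil Ck_0(1+1/\lambda)/\epsilon^2\rceil\}$. There is a separable relaxation of size $(N,2)$, with $N\le n^3(p/\epsilon)^{Cp}$, such that $v_{\mathcal R,\omega}(D)\ge(1-\epsilon)\,v_{\mathrm{sdp},\omega}(D)$ for all $D$ and all penalties $\omega$.*

**Corollary 4** *Fix $\lambda,\mu$. Let $n,k_0\to\infty$ with $k_0=o(n)$ and $k_1=o(n^2)$, and let $D=G$. With probability tending to one:*

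1. *the optimal value of (1) and $v_{\mathrm{sdp},\omega_0}$ are both $(1+o(1))n^2$;*
2. *the relaxation that uses $\omega_0$ and deletes the rank constraint has value $(\frac\lambda{1+\lambda}+o(1))n^2$;*
3. *any given relaxation with $t\le k_0/\log^Ck_0$ has value at most $(\frac\lambda{1+\lambda}+o(1))n^2$. If it is separable, the same bound holds at every node, so no node can be pruned by its bound.*

**Corollary 5** *Let $n\ge C$, $\lambda\le1/120$, $k_0\le n/120$ and $\ell=\min\{n,k_0/\lambda\}$. Let $N^\star$ be the least $N$ for which a separable relaxation of size $(N,2)$ attains at least half of $v_{\mathrm{sdp},\omega}(D)$ for all $D,\omega$. Then*

$$c\,\ell/\log^C\ell\ \le\ \log(2N^\star)\ \le\ C(\ell\log \ell+\log n).$$

The experiments of Bertsimas et al. (2023) take $\lambda$ of order $n^{-1/2}$. For this scaling, $\log N^\star=\tilde\Theta(\min\{n,k_0\sqrt n\})$.

## 3. A Nearly Positive Operator

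A formulation assigns nonnegative slacks to each low-rank matrix $X$. We seek a linear operator that turns functions of $X$ into functions of $G$, maps $X$ to nearly $G$, and nearly preserves nonnegativity. By linearity it preserves the equations of the formulation, so it produces a nearly feasible lift of $G$. In this section, we achieve error $e^{-s}$ with rank polynomial in $s$. Section 4 makes the rank nearly linear.

Let $u_l,v_l\in\mathbb R^n$ and $W_l\in\mathbb R^{n\times n}$ be independent standard Gaussians. Write $X_l=u_lv_l^T$, $\Sigma_m=\sum_{l\le m}X_l$ and $X_I=\bigotimes_{l\in I}X_l$. For $\rho\in[0,1]$, a function $f$ of $(u_l,v_l)_{l\le b}$, and a function $g$ of $w=\sum_{l\le b}W_l$, define

$$\Lambda_\rho(f,g)=\mathbb E\Big[f\,g\prod_{l\le b}\big(1+\rho\langle X_l,W_l\rangle\big)\Big].$$

This signed density is in the spirit of pseudo-calibration (Barak et al., 2019). Let $\mathsf T_\rho f$ be the function of $w$ satisfying $\Lambda_\rho(f,g)=\mathbb E[g\,\mathsf T_\rho f]$ for all $g$.

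The constant $1$ and the entries of $X_l$ are orthonormal, and likewise for $W_l$. Expanding the product and applying Bessel's inequality gives, for every $b$,

$$|\Lambda_\rho(f,g)|\le\|f\|_2\|g\|_2,\qquad\Lambda_\rho(f,1)=\mathbb Ef,\qquad\Lambda_\rho(1,g)=\mathbb Eg. \tag{4}$$

Let $\mathsf N_z$ be the Ornstein–Uhlenbeck operator, which multiplies the Hermite component of degree $j$ by $z^j$. Then $\Lambda_\rho(\mathsf N_zf,g)=\Lambda_{\rho z^2}(f,g)$ and $\Lambda_\rho(f,\mathsf N_zg)=\Lambda_{\rho z}(f,g)$. We use three standard facts, all independent of the dimension.

- **(F1)** For $0<z\le1$, $\|\mathsf N_zf\|_{1+z^{-2}}\le\|f\|_2$. Hence $\|\phi\|_p\le(p-1)^{q/2}\|\phi\|_2$ for $p\ge2$ and polynomials $\phi$ of degree at most $q$.
- **(F2)** $\mathsf N_z$ is a contraction on $L^4$ for complex $z$ with $|\arg\frac{1+z}{1-z}|\le\pi/4$ (Weissler, 1979; Epperson, 1989).
- **(F3)** If $\mathsf P_vg(y)=\mathbb Eg(y+\sqrt v\,G)$, then $\nabla^j\mathsf P_vg(y)=v^{-j/2}\,\mathbb E[g(y+\sqrt v\,G)\mathrm{He}_j(G)]$. The Hermite tensor satisfies $\|\langle Z,\mathrm{He}_j\rangle\|_2\le\sqrt{j!}\,\|Z\|_F$.

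### 3.1 Squares of Polynomials

**Lemma 6** *Let $\phi$ be a polynomial of degree at most $q$, with $q\ge1$, and let $\rho<1$. Let $g>0$ be bounded and smooth, with $\|\nabla^jg\|_F\le\gamma^jg$ for $1\le j\le2q$. If $\gamma\le(1-\rho^2)/(20q^2)$, then $\Lambda_\rho(\phi^2,g)\ge0$.*

**Proof** First consider a single index $l$. For a polynomial $\phi$ in $(u,v)$, put $\phi_0=\mathbb E\phi$, $\phi_1=\mathbb E[\phi X]$ and $\tilde\phi=\phi-\phi_0$. For fixed $W$,

$$\begin{aligned}\mathbb E[\phi\psi(1+\rho\langle X,W\rangle)]={}&(\phi_0+\rho\langle\phi_1,W\rangle)(\psi_0+\rho\langle\psi_1,W\rangle)+\mathbb E[\mathsf J\tilde\phi\cdot\mathsf J\tilde\psi]\\&+\rho\,\mathbb E[\tilde\phi\tilde\psi\langle X,W\rangle]-\rho^2\langle\phi_1\otimes\psi_1,\,W\otimes W-\mathbb I\rangle.\end{aligned}\tag{5}$$

Here $\mathsf J$ multiplies the Hermite basis elements $u_iv_j$ by $\sqrt{1-\rho^2}$ and fixes all others.

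Take the tensor product of (5) over $l\le b$. Group the terms by the set $I$ of indices that do not use the first summand. Let $\phi_I$ be obtained from $\phi$ by centering in each $l\in I$, and integrating against $1+\rho\langle X_l,W_l\rangle$ in each $l\notin I$. It has degree at most $q$, and it vanishes if $|I|>q$.

Fix $I$ and $(W_l)_{l\notin I}$, and let $\bar g$ be the conditional mean of $g$. We show that the group of $I$ has a nonnegative contribution. Its main term, which uses the second summand throughout $I$, is

$$\Pi=\bar g\,\|\mathsf J_I\phi_I\|_2^2 .$$

Any other term uses the third summand on a set $I_1$ and the fourth on a disjoint set $I_2$, with $i=|I_1|+|I_2|\ge1$. Put $\chi=\mathsf J_{I\setminus(I_1\cup I_2)}\phi_I$, so that $\bar g\|\chi\|_2^2\le(1-\rho^2)^{-i}\Pi$. Let $\chi_\alpha$ be the entries of the tensor obtained by integrating $\chi X_{I_2}$ over the variables indexed by $I_2$. By Bessel's inequality, $\sum_\alpha\|\chi_\alpha\|_2^2\le\|\chi\|_2^2$.

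Integrate by parts in $(W_l)_{l\in I}$. Up to a factor of modulus at most one, the term equals

$$\sum_{\alpha,\beta}\mathbb E\big[\chi_\alpha\chi_\beta\langle X_{I_1},Z_{\alpha\beta}\rangle\big],$$

where the $Z_{\alpha\beta}$ are the slices of $Z$, the conditional mean of $\nabla^{|I_1|+2|I_2|}g$. We have $\|Z\|_F\le\gamma^i\bar g$.

Apply Hölder's inequality with exponents $2+2/q,\ 2+2/q,\ q+1$, followed by (F1). Each summand has modulus at most $e^2q^{i}\|\chi_\alpha\|_2\|\chi_\beta\|_2\|Z_{\alpha\beta}\|_F$. By Cauchy–Schwarz, the term has modulus at most $e^2(q\gamma/(1-\rho^2))^i\,\Pi$. All these terms together are therefore at most

$$e^2\Big[\Big(1+\frac{2q\gamma}{1-\rho^2}\Big)^q-1\Big]\Pi\le e^2(e^{1/10}-1)\Pi\le\Pi .\qquad\blacksquare$$

### 3.2 Arbitrary Nonnegative Functions

From now on, $\rho=1-\epsilon$.

**Proposition 7** *There is a constant $C_1\ge3$ such that, if $s\ge1/\epsilon$ is an integer and $b\ge s^{C_1}$, then $\mathbb E(\mathsf T_\rho f)_-\le e^{-s}\|f\|_2$ for all $f\ge0$.*

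**Proof** Let $\|f\|_2=1$ and $0\le g\le1$. It suffices to show that $\Lambda_\rho(f,g)\ge-15e^{-s}$, since we may then replace $s$ by $s+3$. Put $\tau=\rho^{1/4}$ and $g_1=\mathsf N_\tau(g+e^{-s})$. Then

$$\Lambda_\rho(f,g)\ge\Lambda_\tau(\mathsf N_\tau f,g_1)-e^{-s}.$$

*Extracting squares.* Let $\theta=\tau^{1/(2s)}$, $f_0=f$ and $f_{i+1}=\mathsf N_\theta f_i-(\mathsf N_\theta\sqrt{f_i})^2\ge0$. If a random variable $F\ge0$ has $\mathbb EF^2=1$, Hölder's inequality gives

$$\mathbb EF-(\mathbb E\sqrt F)^2\le\mathbb EF-(\mathbb EF)^3\le1/2.$$

Hence $f_{i+1}^2\le\frac14\mathsf N_\theta(f_i^2)$ pointwise, and $\|f_i\|_2\le2^{-i}$. Telescoping,

$$\mathsf N_\tau f=f_{2s}+\sum_{i<2s}\mathsf N_\theta^{2s-i-1}\big[(\mathsf N_\theta\sqrt{f_i})^2\big].$$

*Passing to polynomials.* We use a conformal map, as in Eskenazis and Ivanisvili (2020). For $|\zeta|<1$, define $z(\zeta)$ by $\frac{1+z}{1-z}=(\frac{1+\zeta}{1-\zeta})^{1/2}$. By (F2) and Cauchy's formula, the Taylor coefficients of $\zeta\mapsto\mathsf N_{z(\zeta)}\psi$ have $L^4$ norm at most $\|\psi\|_4$. Since $z(0)=0$, the $j$th coefficient is a polynomial of degree at most $j$.

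The value $z=\theta$ corresponds to $\zeta=2\theta/(1+\theta^2)\le1-cs^{-4}$. Truncating the series at degree $q=\lceil Cs^5\rceil$ gives real polynomials $\phi_i$ with $\|\mathsf N_\theta\sqrt{f_i}-\phi_i\|_4\le e^{-s}\|\sqrt{f_i}\|_4$. Therefore

$$\Big\|\mathsf N_\tau f-\sum_{i<2s}\mathsf N_\theta^{2s-i-1}(\phi_i^2)\Big\|_2\le7e^{-s}. \tag{6}$$

*Smoothness of $g_1$.* The function $g_1$ is a Gaussian average of $g+e^{-s}$ with variance $(1-\tau^2)b\ge b/(2s)$. Also $\mathrm{osc}(g+e^{-s})\le s+1$. Under a probability density bounded by $e^{s+1}$, the mean of $|F|$ is at most $e\|F\|_{s+1}$. Applying this to $F=\langle Z,\mathrm{He}_j\rangle$, and using (F1) and (F3), gives

$$\|\nabla^jg_1\|_F\le e\,(2s^2j/b)^{j/2}g_1 .$$

For $b\ge Cs^4q^5$, Lemma 6 thus shows that $\Lambda_{\tau'}(\phi_i^2,g_1)\ge0$ for all $\tau'\in[0,\tau]$. Every summand in (6) then contributes nonnegatively. The claim follows from (4) and $\|g_1\|_2\le2$. ∎

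## 4. Amplification to Nearly Linear Rank

In this section, we compose many short blocks from Section 3. Adding up their errors would gain nothing. Instead, we absorb the error of each block exactly into a nonnegative term. This uses up some smoothing, and the only loss comes from the rare event that the smoothing runs out.

### 4.1 Three Auxiliary Results

The first two lemmas show that reweighting a random walk at well-separated times has a limited effect on its first step (proofs in Appendix A). Lemma 9 is analogous to the logarithmic velocity bound of Khanin et al. (2005) for action minimizers.

**Lemma 8** *Let $s\ge1$ and $m\ge b\ge\max\{2,\,s\log^2(3m/b)\}$. Let $\nu$ be the law of $(u_l,v_l)_{l\le m}$ reweighted in proportion to $f_0(\Sigma_m)\prod_i\alpha_i(\Sigma_{m_i})$. Suppose that the times $m_i\le m$ are at least $b$ apart, $\mathrm{osc}(\alpha_i)\le s$ and $\mathrm{osc}(f_0)\le m$. Then $\mathbb E_\nu\langle Z,X_1\rangle^2\le Cb^2\|Z\|_F^2$ for all $Z$.*

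**Lemma 9** *Let $\beta$ be a standard Brownian motion in $\mathbb R^{n\times n}$, let $v\ge a>0$, and let the times $0=v_0<v_1<\dots<v_j\le v$ be at least $a$ apart. Suppose that $\mathrm{osc}(\sigma_i)\le2$ and $\mathrm{osc}(g_0)\le2v/a$. Then*

$$g(y)=\mathbb E\Big[g_0(y+\beta_v)\prod_{i=1}^j\sigma_i(y+\beta_{v_i})\Big]\quad\text{satisfies}\quad\|\nabla\log g\|_F\le\frac{C\log(3v/a)}{\sqrt a}.$$

We call a kernel *$\delta$-bounded* if it equals $\langle A(x),B(y)\rangle$ for maps into a separable Hilbert space with $\sup\|A\|\cdot\sup\|B\|\le\delta$. By taking direct sums, these bounds add when kernels are added. The next lemma is the rounding of Krivine (1979).

**Lemma 10** *If $\kappa$ is $\frac18$-bounded, then $1+\kappa(x,y)=\mathbb E[\sigma(x)\sigma'(y)]$ for random functions $\sigma,\sigma'$ with values in $[\frac12,\frac32]$.*

**Proof** Write $8\kappa=\langle A,B\rangle$ with $\|A\|,\|B\|\le1$. Since $\sinh(\pi/4)<1$, the Taylor series of the sine yields unit vectors $A'(x),B'(y)$ with inner product $\sin(\frac\pi4\langle A,B\rangle)$. Evaluate a jointly measurable isonormal Gaussian process at these vectors, and let $\varsigma(x),\varsigma'(y)$ be the signs. They have mean zero and correlation $\frac12\langle A,B\rangle$. Take $\sigma=1+\varsigma/2$ and $\sigma'=1+\varsigma'/2$. ∎

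### 4.2 The Amplified Operator

**Theorem 11** *For every integer $h\ge3$ there is $m\le h(\epsilon^{-1}\log h)^C$ with the following property. For every $n$, with $X=\Sigma_m/\sqrt m$, there is a linear contraction $\mathsf U:L^2(X)\to L^2(G)$ such that:*

1. *$\mathbb E\,\mathsf Uf=\mathbb Ef$;*
2. *$\mathsf UX=\rho'G$ entrywise, where $\frac{1-\epsilon}{1+\epsilon}\le\rho'\le1$;*
3. *$\mathbb E(\mathsf Uf)_-\le C2^{-h/2}\|f\|_4$ for all $f\ge0$.*

**Proof** *Step 1: Definition.* Given a number of blocks $K\ge16$, set

$$\eta=1/K,\quad R=K^{8/\epsilon},\quad s=\lceil2\log R\rceil,\quad b=\lceil s^{C_1}\rceil,\quad\Delta=C_2b^5,\quad a=C_3\Delta s^2,$$

with $C_2,C_3$ large. Since $a$ is polynomial in $\epsilon^{-1}\log K$, we can choose $K\le h(\epsilon^{-1}\log h)^C$ with $4ha\le\epsilon K$. Let $m=(K+h)b$ and $V=Kb+4ha$, and define

$$\mathcal L(f,g)=\mathbb E\Big[f(\Sigma_m)\;g\Big(\sqrt{4ha}\,W_0+\sum_{l=1}^{Kb}W_l\Big)\prod_{l=1}^{Kb}\big(1+\rho\langle X_l,W_l\rangle\big)\Big].$$

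Identify the argument of $g$ with $\sqrt V\,G$, and let $\mathsf U$ be the operator of this bilinear form. By (4), it is a contraction and preserves means. Integrating $\Sigma_m$ against the product gives $\rho\sum_{l=1}^{Kb}W_l$. Hence item 2 holds with $\rho'=\rho Kb/\sqrt{mV}$.

We will prove that

$$\mathcal L(f_0,g_0)\ge-C2^{-h}\qquad\text{whenever } e^{-h}\le f_0,g_0\le2. \tag{7}$$

Adding $e^{-h}$ to both functions then gives $\mathbb E(\mathsf Uf)_-\le C2^{-h}$ for $0\le f\le1$. For $f\ge0$ with $\|f\|_4=1$, truncate at $2^{h/2}$. The discarded part has $L^2$ norm at most $2^{-h/2}$, and item 3 follows.

*Step 2: States.* Let $\mathsf Qf(x)=\mathbb Ef(x+X_1)$, let $\mathsf P_v$ act on the variable $y$, and let

$$\mathsf AF(x,y)=\mathbb E\big[F(x+X_1,y+W_1)(1+\rho\langle X_1,W_1\rangle)\big].$$

These are convolutions, so they commute. A *state* $(i,j,f,g)$ has *value*

$$\big[\mathsf A^{(K-i)b}\,\mathsf P_{2a(h-j)}(f\otimes g)\big](0,0).$$

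The initial state $(0,0,\mathsf Q^{hb}f_0,\mathsf P_{2ha}g_0)$ has value $\mathcal L(f_0,g_0)$.

While $i<K$ and $j<h$, we will write the value of a state as a nonnegatively weighted integral of the values of its children. In every child, $i$ increases by one and $f$ becomes $\alpha\,\mathsf Q^bf$ for some $\alpha$ with $\mathrm{osc}(\alpha)\le s$. There are two kinds of children:

- In a *fast* child, $g$ is translated and $j$ is unchanged.
- In a *slow* child, $g$ becomes $\mathsf P_{2a}(\sigma'\,\mathsf P_bg)$ with $\frac12\le\sigma'\le\frac32$, and $j$ increases by one.

*Step 3: Regularity.* Fix a state reached by such moves, and put

$$\bar f=\mathsf Q^bf,\qquad\bar g=\mathsf P_bg,\qquad f_x=\frac{f(x+\Sigma_b)}{\bar f(x)},\qquad g_y=\frac{g(y+w)}{\bar g(y)},$$

where $w=\sum_{l=1}^bW_l$. Then $\mathsf A^b(f\otimes g)(x,y)=\bar f(x)\bar g(y)\Lambda_\rho(f_x,g_y)$.

Let $\nu_x$ be the law with density $f_x$. Under $\nu_x$, the conditional law of $X_l$ given the earlier steps is the first step of a walk as in Lemma 8. The length of that walk lies between $hb$ and $3Kb$, and $b\ge s^3$, so the lemma applies. Conditioning successively gives $\mathbb E_{\nu_x}\langle Z,X_I\rangle^2\le(Cb^2)^{|I|}\|Z\|_F^2$, and thus

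$$\|\mathbb E_{\nu_x}X_I\|_F\le(Cb)^{|I|}.$$

Next, $g=\mathsf P_\Delta g^\circ$, where $g^\circ$ has the form in Lemma 9 with $ha\le v\le5ha$. For large $C_3$, both $\log g^\circ$ and $\log g$ are therefore $(2\Delta)^{-1/2}$-Lipschitz. If $\log F$ is $\gamma$-Lipschitz, Gaussian concentration and Jensen's inequality give $\mathsf P_v(F^2)\le e^{2\gamma^2v}(\mathsf P_vF)^2$. Together with (F3), this yields

$$\|g_y\|_2\le2,\qquad\|\nabla^l\bar g\|_F\le2(b/\Delta)^{l/2}\,\bar g\quad(1\le l\le b).$$

Integration by parts gives

$$\kappa(x,y):=\Lambda_\rho(f_x,g_y)-1=\sum_{\emptyset\ne I\subseteq\{1,\dots,b\}}\rho^{|I|}\Big\langle\mathbb E_{\nu_x}X_I,\ \frac{\nabla^{|I|}\bar g(y)}{\bar g(y)}\Big\rangle .$$

This kernel is $\delta$-bounded with $\delta=2[(1+Cb\sqrt{b/\Delta})^b-1]$. For large $C_2$, we have $\delta\le1/24$.

*Step 4: The children.* Call $x$ *light* if $\|f_x\|_2\le K$, and *heavy* otherwise. Let $F_x=\mathsf T_\rho f_x$, and let $[F_x]$ be $F_x$ clipped to $[0,R]$. Since $\mathsf T_\rho=\mathsf N_\rho\mathsf T_1$, (F1) gives $\|F_x\|_{2+\epsilon}\le\|f_x\|_2$. For light $x$, Proposition 7 then gives

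$$\|F_x-[F_x]\|_2^2\le R\,\mathbb E(F_x)_-+R^{-\epsilon}\|F_x\|_{2+\epsilon}^{2+\epsilon}\le K/R+K^{-5}\le\eta^4 .$$

Define

$$\big(\alpha(x,w),\,\pi(x)\big)=\begin{cases}\big(\eta+(1-3\eta)[F_x](w),\ 3\eta\big),&x\text{ light},\\(\eta,\ 1),&x\text{ heavy}.\end{cases}$$

In both cases $F_x-\alpha(x,\cdot)=\pi(x)F_x-\eta+e_x$ with $\|e_x\|_2\le\eta^2$. Hence

$$\mathbb E\big[(F_x-\alpha(x,\cdot))\,g_y\big]=(\pi(x)-\eta)\Big(1+\frac{\pi(x)\kappa(x,y)+\mathbb E[e_xg_y]}{\pi(x)-\eta}\Big).$$

The fraction is $(\frac32\cdot\frac1{24}+\eta)$-bounded, and hence $\frac18$-bounded. Lemma 10 now gives the exact identity

$$\mathsf A^b(f\otimes g)=\mathbb E_w\big[\alpha(\cdot,w)\bar f\otimes g(\cdot+w)\big]+\eta\,\mathbb E\Big[\frac{\pi-\eta}{\eta}\,\sigma\bar f\otimes\sigma'\bar g\Big]. \tag{8}$$

The first term defines the fast children, with total weight $1$. The second defines the slow children, with total weight $\eta$, after we move a factor $\mathsf P_{2a}$ from the value onto $\sigma'\bar g$. The multipliers of $\bar f$ lie in $[\eta,R]$, so their oscillation is at most $s$, as required.

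*Step 5: Accounting.* Assign to each state the energies

$$\mathcal E=\mathsf Q^{(K-i)b}(f^2)(0),\qquad\mathcal E'=\mathsf P_{(K-i)b+2a(h-j)}(g^2)(0).$$

By (4), the value of the state has modulus at most $\sqrt{\mathcal E\mathcal E'}$.

We have $\mathsf Q^b(f^2)(x)=\bar f(x)^2\|f_x\|_2^2$ and $\|f_x\|_2\ge1$. Checking light and heavy $x$ separately,

$$\|\alpha(x,\cdot)\|_2\le\|f_x\|_2,\qquad\frac{\pi(x)-\eta}{\eta}\,\sigma(x)\le3\|f_x\|_2 .$$

Replacing a state by its children therefore multiplies the weighted total of $4^j\mathcal E$ by at most $1+36\eta$. By Jensen's inequality, it multiplies the weighted total of $\mathcal E'$ by at most $1+3\eta$.

There are at most $K=1/\eta$ generations, and both energies start at no more than $4$. Over the terminal states, we thus have $\int4^j\mathcal E\le4e^{36}$ and $\int\mathcal E'\le4e^3$.

Terminal states with $i=K$ have nonnegative value. All others have $j=h$, and by Cauchy–Schwarz they contribute at least $-4e^{20}2^{-h}$. This proves (7). ∎

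## 5. Lower Bounds for Relaxations

In this section, we apply $\mathsf U$ to a conic formulation and then specialize to Problem (1).

### 5.1 Proof of Theorem 1

Let $\delta=\epsilon/200$. Apply Theorem 11 with accuracy $\delta$ and $h=\lceil Ct/\epsilon\rceil$. For large $C_0$, the random matrix $X$ has rank at most $m\le r$. Put $\varrho=n\sqrt{\lceil r/k\rceil}$, and write $\|\cdot\|_{\mathcal B}$ for the gauge of $\mathcal B$.

Let $\mathcal K$ be the convex hull of the matrices of rank at most $k$ in the Frobenius unit ball. Splitting the singular values into groups of $k$ gives $\|X\|_{\mathcal K}\le\sqrt{\lceil r/k\rceil}\,\|X\|_F$.

Choose a symmetric polytope between $\mathcal K/(1+\delta)$ and $\mathcal K$, with vertices $V_j$. By triangulating its boundary, write $X=\sum_jc_j(X)V_j$ with $c_j\ge0$ and $\bar c:=\sum_jc_j\le(1+\delta)\|X\|_{\mathcal K}$. Since $\mathbb E\|X\|_F^2=n^2$ and $\mathbb E\|X\|_F^4\le9n^4$,

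$$\mathbb E\bar c\le(1+\delta)\varrho,\qquad\|\bar c\|_4\le3\varrho .$$

*Normalizing the slacks.* Fix a lift of each $V_j$. Let $Z_j\succeq0$ be its block diagonal slack matrix, with one extra block equal to the scalar $1$. Its order is at most $\ell=(N+1)d$. Restrict each block to the sum of its ranges over all $j$.

Let $Z_0$ maximize the determinant over the convex hull of the $Z_j$, and let $V_0\in\mathcal K$ be the corresponding combination of vertices. Optimality gives $\mathrm{tr}(Z_0^{-1}Z_j)\le\ell$. After a block diagonal congruence, we may assume that $Z_0=\mathbb I$ and $\mathrm{tr}(Z_j)\le\ell$. Briët et al. (2013) use a related rescaling.

*Applying the operator.* Let $Z=\sum_jc_jZ_j$ and $\hat Z=\sum_j(\mathsf Uc_j)Z_j$, and let $\zeta$ be the negative part of the least eigenvalue of $\hat Z$. Take a $(\delta/\ell)$-net of the unit sphere in each block. The union $\mathcal N$ of these nets has at most $\ell(3\ell/\delta)^d$ points, and

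$$\zeta\le\sum_{z\in\mathcal N}\big(\mathsf U[z^TZz]\big)_-+\frac{2\delta}{\ell}\|\hat Z\|_F .$$

Since $0\le z^TZz\le\|Z\|_F\le\ell\bar c$, Theorem 11 and our choice of $h$ give

$$\mathbb E\zeta\le C\ell^2(3\ell/\delta)^d\,2^{-h/2}\varrho+6\delta\varrho\le7\delta\varrho .$$

*Restoring feasibility.* For $\zeta'>\zeta$, the matrix $\hat Z+\zeta'Z_0$ is positive definite. It is a linear combination of the $Z_j$ whose coefficients sum to $\mathsf U\bar c+\zeta'$. This sum is positive because of the extra block. Dividing by it gives an affine combination of the lifts, which satisfies both the equations and the matrix inequalities. Hence

$$\frac{\rho'G+\zeta'V_0}{\mathsf U\bar c+\zeta'}\in\mathcal B .$$

Since $-V_0\in\mathcal B$, letting $\zeta'\downarrow\zeta$ gives $\rho'\|G\|_{\mathcal B}\le\mathsf U\bar c+2\zeta$. Taking expectations, $\mathbb E\|G\|_{\mathcal B}\le(1+18\delta)\varrho$.

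Finally, $\mathcal B$ contains the nuclear norm ball, so its gauge is $\sqrt n$-Lipschitz. By Gaussian concentration, $\|G\|_{\mathcal B}\le(1+19\delta)\varrho<n\sqrt\Gamma$ with probability at least $1-e^{-\delta^2n/2}$. ∎

### 5.2 Proof of Theorem 2

(a) Let $L_0$ be a best approximation of $L$ of rank at most $k_0-r$. Then $\|L-L_0\|_F^2\le\epsilon\|L\|_F^2$. Put $\xi=1/(1+\lambda)$ and $\varrho=n\sqrt{1+\epsilon}$. For a matrix $Z$, define $X=\xi(L_0+\varrho Z)$ and

$$\tau=\|X+S\|_F^2+\lambda\|X\|_F^2+\mu\|S\|_F^2+\xi\varrho^2(1-\|Z\|_F^2).$$

The quadratic terms cancel, so $(X+S,\tau)$ is affine in $Z$. Thus $\mathcal B=\{Z:(X+S,\tau)\in\mathcal R\}$ has size $(N,d)$, and it contains every $Z$ of rank at most $r$ with $\|Z\|_F\le1$.

By Theorem 1 with $k=r$, and a chi-square tail bound, we have $G/\varrho\in\mathcal B$ and $\|G\|_F^2\ge(1-\epsilon)n^2$ with the stated probability. Completing the square, the objective at $Z=G/\varrho$ equals

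$$\frac\lambda{1+\lambda}\|D-S\|_F^2+\mu\|S\|_F^2+\xi\|L-L_0\|_F^2+\xi(\varrho^2-\|G\|_F^2).$$

This gives the claim.

(b) Put $\xi=1/(1+\lambda\Gamma)$ and $\varrho=\xi n\sqrt\Gamma$. Apply Theorem 1 to $\{Z:(\varrho Z,\varrho^2)\in\mathcal R\}$. With the stated probability, $(\xi G,\xi^2\Gamma n^2)\in\mathcal R$ and $\|G\|_F^2\le(1+\epsilon)n^2$. With $Y=0$, the objective is at most $(1+\epsilon)[(1-\xi)^2+\lambda\Gamma\xi^2]n^2$, which is the claimed bound. ∎

## 6. A Nearly Matching Second-Order Cone Relaxation

In this section, we prove Theorem 3 and the two corollaries. As in the projection cuts of Cory-Wright and Pauphilet (2026), we use the fact that linear images of $X$ inherit its rank bound.

Let $\mathcal F(W)$ be the sum of the $k_0$ largest squared singular values of $W$. For fixed $P$ in (2), the minimum of $\|D-X\|_F^2+\lambda\,\mathrm{tr}(\Theta)$ is $\mathrm{tr}(D(\mathbb I+P/\lambda)^{-1}D^T)$. The minimax theorem and Ky Fan's principle then show that its minimum over (2) is

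$$\varphi(D)=\max_W\ 2\langle W,D\rangle-\|W\|_F^2-\mathcal F(W)/\lambda. \tag{9}$$

In particular, $v_{\mathrm{sdp},\omega}(D)=\inf_Y\{\varphi(D-Y)+\omega(Y)\}$.

### 6.1 Proof of Theorem 3

It suffices to obtain the factor $1/(1+C\epsilon)$ with $p=\min\{n,\lceil k_0(1+1/\lambda)/\epsilon^2\rceil\}$, and then rescale $\epsilon$.

*Reducing the dimension.* We claim that there are $J\le Cn^2/\epsilon^3$ matrices $Q_j\in\mathbb R^{n\times p}$ with $\Omega:=\sum_jQ_jQ_j^T\succeq\mathbb I$ and

$$\sum_j\mathcal F(WQ_j)+\lambda\|W\|_F^2\le(1+C\epsilon)\big(\mathcal F(W)+\lambda\|W\|_F^2\big)\quad\text{for all }W. \tag{10}$$

If $p=n$, take $J=1$ and $Q_1=\mathbb I$. Otherwise, let $Q$ have independent $N(0,1/p)$ entries, and let $\sigma$ be the $k_0$th singular value of $W$. Write $W^TW=H^2+H'$, where $H\succeq0$ and $H^2$ is $W^TW$ with its eigenvalues capped at $\sigma^2$. Then

$$\mathcal F(WQ)\le k_0\|HQ\|_\sigma^2+\mathrm{tr}(Q^TH'Q),\qquad\mathrm{tr}(H')=\mathcal F(W)-k_0\sigma^2.$$

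By the Chevet–Gordon and Poincaré inequalities, $\|HQ\|_\sigma$ has mean at most $\sigma+\|W\|_F/\sqrt p$ and variance at most $\sigma^2/p$. Hence

$$\mathbb E\mathcal F(WQ)\le(1+2\epsilon)\mathcal F(W)+2\epsilon\lambda\|W\|_F^2.$$

Let the $Q_j$ be independent copies of $\sqrt{(1+\epsilon)/J}\,Q$, with $J$ a large multiple of $n^2/\epsilon^3$. Then $\Omega\succeq\mathbb I$ with probability at least $3/4$.

The square roots of both sides of (10) are norms in $W$. When $\mathcal F(W)+\lambda\|W\|_F^2=1$, the left norm has mean at most $1+C\epsilon$. It exceeds its mean by $\epsilon$ with probability at most $e^{-\epsilon^2J/4}$. A union bound over an $\epsilon$-net of this unit sphere, with at most $(3/\epsilon)^{n^2}$ points, proves the claim.

*Replacing the small cones.* Let $\mathcal N$ be a $\delta$-net of the unit sphere of $\mathbb R^p$, with $\delta=\epsilon/(4p^2)$ and $|\mathcal N|\le(3/\delta)^p$. Let $\mathcal C$ be the cone generated by $\{zz^T:z\in\mathcal N\}$.

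For every orthogonal projector $P$, we have $P+\frac\epsilon p\mathbb I\in\mathcal C$. Indeed, suppose that $M$ is in the dual cone and $\|M\|_\sigma=1$. Then $M+2\delta\mathbb I$ is positive semidefinite with trace at least one, so $\langle M,P+\frac\epsilon p\mathbb I\rangle\ge\epsilon/p-4\delta p=0$.

Define $\mathcal R$ using variables $x_{jz}\in\mathbb R^n$ and $\pi_{jz}\ge0$, with $P_j=\sum_z\pi_{jz}zz^T$, by

$$X=\sum_{j,z}x_{jz}z^TQ_j^T,\qquad\theta\ge\sum_{j,z}\frac{\|x_{jz}\|^2}{\pi_{jz}},\qquad\mathrm{tr}(P_j)\le k_0+\epsilon,\qquad\Big(1+\frac{2\epsilon}p\Big)\mathbb I-P_j\in\mathcal C .$$

This SOC formulation has size $O(nJ|\mathcal N|)$, as required.

*Validity.* If $\mathrm{Rank}(X)\le k_0$, put $X_j=X\Omega^{-1}Q_j$. Choose $\pi_{jz}$ so that $P_j$ is $\frac\epsilon p\mathbb I$ plus the projector onto the row space of $X_j$, and set $x_{jz}=\pi_{jz}X_jP_j^{-1}z$. The constraints hold for every $\theta\ge\|X\|_F^2$, because $\sum_j\|X_j\|_F^2\le\|X\|_F^2$.

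*Strength.* For $(X,\theta)\in\mathcal R$, Cauchy–Schwarz gives $\langle W,X\rangle^2\le(1+2\epsilon)\,\theta\sum_j\mathcal F(WQ_j)$. By (10), for all $D'$ and $W$,

$$\|D'-X\|_F^2+\lambda\theta\ge2\langle W,D'\rangle-(1+C\epsilon)\big(\|W\|_F^2+\mathcal F(W)/\lambda\big).$$

The maximum of the right side is $\varphi(D')/(1+C\epsilon)$. Taking $D'=D-Y$ and adding $\omega(Y)\ge0$ completes the proof. ∎

### 6.2 Proofs of the Corollaries

**Proof of Corollary 4** Let $\mathcal F'(W)$ be the sum of the $k_1$ largest squared entries of $W$. Then $2\langle W,Y\rangle-\omega_0(Y)\le\mathcal F'(W)/\mu$. With probability tending to one, $\|G\|_F^2=(1+o(1))n^2$, while $\mathcal F(G)$ and $\mathcal F'(G)$ are $o(n^2)$.

Taking $W=G$ in (9), and comparing with the feasible point $X=Y=0$, proves item 1. Deleting the rank constraint replaces $\mathcal F(W)$ by $\|W\|_F^2$. Taking $W=\frac\lambda{1+\lambda}G$, and comparing with $Y=0$, proves item 2. Item 3 is Theorem 2 with $L=S=0$ and $\epsilon=1/\log k_0$. ∎

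**Proof of Corollary 5** The upper bound is Theorem 3. For the lower bound, let $\omega$ force $Y=0$. With positive probability, $\|G\|_\sigma\le3\sqrt n$, $\|G\|_F^2\ge0.99n^2$, and Theorem 2(b) holds with $\epsilon=1/100$.

Optimizing (9) over multiples of $G$ gives

$$\varphi(G)\ge\frac{0.99\,\lambda n^2}{\lambda+10k_0/n}\ge\frac{0.09\,\lambda n^2\ell}{k_0}.$$

Theorem 2(b) gives $v_{\mathcal R,\omega}(G)\le2\lambda n^2(1+r/k_0)$. If this bound is at least $\varphi(G)/2$, then $k_0+r\ge\ell/60$. Since $\ell\ge120k_0$, we obtain $r\ge\ell/120$, and the claim follows from (3). ∎

## 7. Conclusion

We showed that, on Gaussian data in the regime of Corollary 4, a data-independent SOC relaxation of (1) gains asymptotically nothing from the rank constraint until its size is nearly exponential in $k_0$. For fixed $\lambda$, size $\mathrm{poly}(n)\exp(O(k_0\log k_0))$ recovers any fixed fraction below one of the semidefinite bound.

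The exponent $C_0$ is large, so our results are asymptotic and do not predict performance at the sizes that branch-and-bound handles today. Removing the logarithmic factors remains open, as does the symmetric noise model used in the experiments of Bertsimas et al. (2023). At large rank, the remaining route to a cheap SOC bound is to generate the constraints from the data.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 8

Let $\|Z\|_F=1$. Let $U_l,V_l$ collect the first $l$ vectors $u_i,v_i$ as columns, and let $A_l$ be the symmetric part of $U_l^TZV_l$. For $z$ uniform on the unit sphere of $\mathbb R^l$, define

$$\Psi_l^2=\mathbb E_z(z^TA_lz)^2=\frac{(\mathrm{tr}A_l)^2+2\|A_l\|_F^2}{l(l+2)} .$$

Since $\langle Z,X_1\rangle^2\le\|A_b\|_F^2\le b^2\Psi_b^2$, it suffices to show that $\mathbb E_\nu\Psi_b^2\le C$.

*Comparing adjacent scales.* Let $b\le l<l'\le\min\{2l,m\}$. Replace $(U_{l'},V_{l'})$ by $(U_{l'}O,V_{l'}O)$ with $O\in SO(l')$. This preserves the Gaussian law, $\Psi_{l'}$, and every $\Sigma_j$ with $j\ge l'$. At most $2l'/b$ weights occur before time $l'$. Thus, under $\nu$ and conditionally on the orbit, $O$ has density at most $e^{2sl'/b}$ with respect to Haar measure.

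Under Haar measure, the mean of $\Psi_l^2$ is $\Psi_{l'}^2$. The matrix $A_l$ is the leading block of $O^TA_{l'}O$. Both this block and its trace are $2\|A_{l'}\|_F$-Lipschitz in $O$ for the Frobenius metric. Hence $\Psi_l$ is $5\Psi_{l'}$-Lipschitz.

Every $1$-Lipschitz function $F$ on $SO(l')$ satisfies $\mathbb E\exp(cl'(F-\mathbb EF)^2)\le2$ under Haar measure (Vershynin, 2018, Section 5.2). By Jensen's inequality, under a density at most $e^{2sl'/b}$, the mean square deviation of $F$ from its Haar mean is at most $Cs/b$. Applying the triangle inequality in $L^2$ and averaging over orbits,

$$\mathbb E_\nu\Psi_l^2\le\big(1+C\sqrt{s/b}\big)^2\,\mathbb E_\nu\Psi_{l'}^2 .$$

We reach $m$ from $b$ in $O(\log(3m/b))$ such steps. Since $b\ge s\log^2(3m/b)$, we obtain $\mathbb E_\nu\Psi_b^2\le C\,\mathbb E_\nu\Psi_m^2$.

*The top scale.* The density of $\nu$ is at most $e^{3m}$. Therefore $\mathbb E_\nu\Psi_m^2\le e^3\|\Psi_m^2\|_m$, where the norm is taken under the Gaussian law.

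A chi-square variable with $m$ degrees of freedom has $L^m$ norm at most $3m$. By Minkowski's inequality, $\|HV_m\|_F^2$ has $L^m$ norm at most $3m\|H\|_F^2$ for every fixed $H$. Using this twice bounds the $L^m$ norm of $\|A_m\|_F^2$ by $9m^2$.

Given $U_m$, the trace of $A_m$ is a centered Gaussian with variance $\|Z^TU_m\|_F^2$. Its square therefore has $L^m$ norm at most $6m^2$. Thus $\|\Psi_m^2\|_m\le24$. ∎

### A.2 Proof of Lemma 9

Fix $y$, and let $\nu$ be the law of $\beta$ reweighted by the integrand. By (F3), $\nabla\log g(y)=\mathbb E_\nu[\beta_u/u]$ for every $0<u\le a$. We use the fact that a law with density at most $e^\kappa$ relative to a standard Gaussian has mean of norm at most $\sqrt{2\kappa}$.

For $u\le v/2$, consider $\beta_u/u-\beta_{2u}/(2u)$. Before reweighting, it is a centered Gaussian with covariance $\mathbb I/(2u)$, independent of the path from time $2u$ onward. The weights before time $2u$ have total oscillation at most $4u/a$. Its mean under $\nu$ therefore has norm at most $2/\sqrt a$.

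All the weights together have oscillation at most $4v/a$, so $\|\mathbb E_\nu[\beta_v/v]\|_F\le3/\sqrt a$. Summing over $u=v/2,v/4,\dots$ until $u\le a$ proves the lemma. ∎
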